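\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Ql}{\overline{\bf Q}_\ell}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\pD}{{}^pD}
\newcommand{\pH}{{}^pH}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fr}{Fr}

\title{A Dimension Penalty for Measurement Matrices\\ from Fixed Algebraic Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed integer $r\geq 2$ and large $n$, every $n\times n^r$ measurement matrix has coherence at least of order $\sqrt{r/n}$, while Weil's character sums on the line give $(r-1)/\sqrt n$. H. Chen proposed varieties of higher dimension as a source of smaller coherence. We study matrices whose rows are the points of a fixed variety of dimension $m$, whose columns are the points of another fixed variety, and whose entries are multiplicity-free trace functions, such as incidence functions or characters. The finite field runs through all extensions of the ground field. We prove that the coherence estimate obtained by bounding each Frobenius eigenvalue separately is at least $(m(r-1)-o(1))/\sqrt n$ for infinitely many of these fields. The true coherence obeys the same bound if $m=1$, or if the cohomology of the inner products vanishes above the middle degree. For binary matrices it obeys the stronger bound with $m(r-1)+1$, with no cohomological assumption. The matrices of Weil and DeVore attain these bounds. In this setting the optimal constant is therefore linear in $r$, and the lower bound grows in proportion to the dimension. The proof rests on a Barth-type rank inequality for $\ell$-adic complexes.
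\end{abstract}

\section{Introduction}

In compressed sensing a sparse vector is recovered from its image under an $n\times N$ matrix $\Phi$ with $n$ much smaller than $N$. The restricted isometry property (RIP) guarantees recovery, and for explicit matrices it is usually verified through the coherence
$$\mu(\Phi)=\max_{s\neq t}\frac{|\langle\phi_t,\phi_s\rangle|}{\|\phi_t\|\,\|\phi_s\|}$$
of the columns. With normalized columns, $\Phi$ has the RIP of order $\kappa$ with constant $(\kappa-1)\mu(\Phi)$.

Suppose that $N=n^r$, where $r\geq 2$ is fixed and $n\to\infty$. The bounds of Welch, Levenshtein and Alon \cite{Welch,Lev,Alon} show that $\mu\sqrt n$ is at least of order $\sqrt r$. Random matrices only give order $\sqrt{r\log n}$. For integer $r$, Weil's estimate \cite{Weil} for polynomial phases gives $\mu\sqrt n\leq r-1$. As far as we know, no construction has $\mu\sqrt n=o(r)$, and no general lower bound has order larger than $\sqrt r$. We refer to \cite{NT} and \cite[Remark 1.2]{FKM} for this gap. The RIP matrices of \cite{BDFKK,KM}, whose order exceeds $\sqrt n$, are verified by other means and do not narrow it.

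DeVore's binary matrix \cite{DeVore} has a row for each point of ${\bf F}_q^2$. Its columns are the indicator vectors of the graphs of the polynomials of degree less than $d$. Thus $r=d/2$ and $\mu\sqrt n=2r-1$. Li, Gao, Ge and Zhang \cite{LG} replaced the line by an arbitrary curve. Chen \cite{Chen} went on to use curves on a surface and graphs of functions on a variety of any dimension, and he introduced signs into the entries. His thesis was that these more general objects yield much smaller coherence than curves. This raises a natural question: can varieties of higher dimension, with suitable signs or characters, move the constant from $r$ towards $\sqrt r$?

We study this question for {\em algebraic families} (Definition 2.1). The rows are the points of a fixed variety of dimension $m$, and the columns are the points of a fixed variety of dimension $d=rm>m$. Each column is a multiplicity-free trace function on a subvariety, for instance the constant $1$ or a product of characters. No smoothness or properness is required, and wild ramification is allowed. Let $\gamma$ be the upper limit of $\mu\sqrt n$ over the finite extensions of the ground field. Let $\gamma^*\geq\gamma$ be the same upper limit for the usual estimate of $\mu$, in which each Frobenius eigenvalue in the trace formula is replaced by its absolute value. In Theorems 4.2 and 4.3 we prove the following.
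\begin{enumerate}
\item Every algebraic family satisfies $\gamma^*\geq m(r-1)$.
\item We have $\gamma\geq m(r-1)$ if $m=1$, or if the cohomology of every pair of distinct columns vanishes above the middle degree. This vanishing is the standard route to square-root cancellation.
\item Every binary algebraic family satisfies $\gamma\geq m(r-1)+1$ and $\gamma\geq 2r-1$.
\end{enumerate}
Thus for integer $r$ the least value of $\gamma^*$ is exactly Weil's $r-1$, and only curves attain it. For integer $2r$ the least value of $\gamma$ among binary families is exactly DeVore's $2r-1$. The results do not concern arbitrary matrices, or constructions whose degrees grow with the field.

The idea is to fix a column $\phi_s$ and to view $\langle\phi_t,\phi_s\rangle$ as a family of exponential sums with parameter $t$. Small coherence means that square-root cancellation fails at the single point $t=s$. The stratification theorems of Katz--Laumon and Fouvry--Katz \cite{KL,FK} show that such failures are rare. Theorem 3.1 goes in the other direction: a failure can be isolated only if the general Betti number is large.

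The closest earlier results that we know concern branched coverings. Proposition 3.1 is a version, for arbitrary local systems, of the theorem of Gaffney and Lazarsfeld on higher ramification loci \cite{GL}. Theorem 3.1 is a local analogue, for mixed complexes, of Lazarsfeld's Barth-type theorem \cite{Laz}. The device of restricting to the diagonal comes from that circle of ideas \cite{FL}. Inequalities of the same shape occur for coherent sheaves in the syzygy theorem of Evans and Griffith \cite{EG} and in its application by Pareschi and Popa \cite{PP}. Our proofs use the theory of weights and perverse sheaves \cite{Del,BBD}.

\section{Measurement matrices from general algebraic varieties}

\subsection{Algebraic families}

Let $k={\bf F}_q$ and $k_e={\bf F}_{q^e}$. A variety is a reduced separated scheme of finite type, possibly reducible. A general point is any point of a suitable dense open subset. Fix a prime $\ell\nmid q$ and an isomorphism $\Ql\cong{\bf C}$. An eigenvalue of the Frobenius $\Fr_e$ of $k_e$ has weight $w$ if it is algebraic and all its conjugates have absolute value $q^{ew/2}$. Cohomology is always taken over $\bar k$.

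{\bf Definition 2.1.} An {\em algebraic family} consists of the following data over $k$, where $d>m\geq z\geq 1$:
\begin{itemize}
\item a variety $X$ of dimension $m$ and a geometrically irreducible variety $T$ of dimension $d$;
\item a locally closed subvariety $Z\subset T\times X$ whose fibres $Z_t\subset X$ have dimension $z$;
\item a lisse $\Ql$-sheaf $\cL$ on $Z$, everywhere nonzero and pure of weight $0$.
\end{itemize}
We require $\cL_t=\cL|_{Z_t}$ to be {\em multiplicity-free} for general $t$. This means that on the smooth locus of each $z$-dimensional component of $Z_t$ it is geometrically a sum of pairwise non-isomorphic irreducible sheaves. The condition is automatic in rank one. The family is {\em binary} if $\cL=\Ql$.

The matrix $\Phi_e$ has rows indexed by $X(k_e)$ and columns indexed by $T(k_e)$. The entry $\phi_t(x)$ is the trace of $\Fr_e$ on the stalk of $\cL$ at $(t,x)$ if $x\in Z_t$, and is $0$ otherwise. For example, the entries may be
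$$\phi_t(x)={\bf 1}_Z(t,x)\,\chi\big(g(t,x)\big)\,\psi\big(f(t,x)\big),$$
where $f$ is a regular function on $Z$, $g$ is a unit, and $\chi,\psi$ are multiplicative and additive characters of $k$, composed with the norm and the trace. The quadratic character gives signed incidence matrices. Normalized Kloosterman sums are entries of higher rank.

We put $n_e=|X(k_e)|$, $N_e=|T(k_e)|$ and
$$r=d/m,\qquad h=2z-m.$$

\subsection{Inner products}

For $s,t\in T(\bar k)$ let $H^i(s,t)=H^i_c(Z_s\cap Z_t,\cL_t\otimes\cL_s^\vee)$. If $s,t\in T(k_e)$, the trace formula gives
\begin{equation}\label{trace}
\langle\phi_t,\phi_s\rangle=\sum_i(-1)^i\tr\big(\Fr_e\mid H^i(s,t)\big).
\end{equation}
By Deligne's theorem \cite[3.3.1]{Del}, $H^i(s,t)$ has weights $\leq i$. We write $P^i(s,t)$ for its part of weight exactly $i$. The group $H^{2z}(t,t)$ is nonzero and pure of weight $2z$. Let $c(t)$ be its dimension.

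Let $\mu_e$ be the coherence of the nonzero columns of $\Phi_e$. Define $\mu_e^*\geq\mu_e$ in the same way, with $|\langle\phi_t,\phi_s\rangle|$ replaced by the sum of the absolute values of all eigenvalues in (\ref{trace}). Put
$$\gamma=\limsup_{e\to\infty}\mu_e\sqrt{n_e},\qquad \gamma^*=\limsup_{e\to\infty}\mu_e^*\sqrt{n_e}.$$
Coherence of order $n_e^{-1/2}$ corresponds to inner products of size $q^{eh/2}$, so we call $h$ the middle degree. The vanishing condition of the introduction is
$$H^i(s,t)=0\quad\mbox{for all $i>h$ and all distinct $s,t\in T(\bar k)$.}\eqno{\rm (V)}$$

Choose a smooth dense open subset $\Omega\subset T\times T$, disjoint from the diagonal, on which the groups $H^i(s,t)$ form lisse sheaves and $c(s)=c(t)$ is a constant $c$. By \cite[3.4.1]{Del}, the spaces $P^h(s,t)$ form a geometrically semisimple lisse sheaf $\cP$ on $\Omega$. We denote its rank by $B$.

{\bf Lemma 2.1.} {\em Let $s,t\in T(\bar k)$. There is a sequence $e\to\infty$ with $s,t\in T(k_e)$ along which
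$$n_e\geq(1-o(1))q^{em},\qquad\|\phi_s\|^2\sim c(s)q^{ez},\qquad\|\phi_t\|^2\sim c(t)q^{ez}.$$
We may also require that $\alpha/|\alpha|\to1$ for all eigenvalues $\alpha$ of $\Fr_e$ on any given finite list of cohomology groups.}

{\bf Proof.} Add $H^*_c(X)$, $H^*(s,s)$ and $H^*(t,t)$ to the list. In a compact torus the positive powers of any element return arbitrarily close to the identity, infinitely often. This gives the last assertion. The others follow from the trace formula, since the top cohomology group alone has the top weight. \hfill$\Box$

\section{A rank bound for $\ell$-adic complexes}

\subsection{Conventions}

Complexes over $k$ are bounded, constructible and mixed. We write $D^{\geq a}$ for the ordinary $t$-structure and $\pD^{\geq a}$ for the perverse one. Thus a lisse sheaf on a smooth variety of pure dimension $d$ lies in $\pD^{\geq d}$, and $\pD^{\geq a}(Y)\subset D^{\geq a-\dim Y}(Y)$. A complex $K$ lies in $D_{\leq w}$ if all stalks of $\cH^i(K)$ have weights $\leq w+i$. For $K\in D_{\leq0}$ and a $\bar k$-point $t$, let $P^i_t(K)$ be the part of weight $i$ in $\cH^i(K)_t$.

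The {\em constituents of degree $i$} of $K$ are the complexes $S[-i]$, where $S$ is a Jordan--H\"older factor of $\pH^i(K)$. The complex $K$ is an iterated extension of its constituents. We use the following facts from \cite{BBD}.
\begin{itemize}
\item[(F1)] If $\pi$ is affine, then $R\pi_!$ preserves $\pD^{\geq a}$. Restriction to a closed subset locally defined by $u$ equations maps $\pD^{\geq a}$ into $\pD^{\geq a-u}$. The external tensor product is $t$-exact (4.1.2, 4.1.10, 4.2.8).
\item[(F2)] Constituents are pure, and $K\in D_{\leq0}$ if and only if all its constituents have weight $\leq0$. A mixed perverse sheaf has an increasing weight filtration (5.3.1, 5.3.4, 5.3.5, 5.4.1).
\item[(F3)] If $K\in D_{\leq-1}$ and $L$ is pure of weight $0$, then $\Hom_k(K,L[1])=0$, and Frobenius has weights $\geq1$ on $\Hom_{\bar k}(K,L)$ (5.1.15).
\item[(F4)] Over $\bar k$, a pure complex is a direct sum of shifted simple perverse sheaves (5.3.8, 5.4.5).
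\end{itemize}
Let $Y$ be irreducible of dimension $y$, and let $M$ be lisse on a smooth dense open subset $v:Y_0\to Y$. We put $I(Y,M)=(v_{!*}M[y])[-y]$. This complex lies in $\pD^{\geq y}\subset D^{\geq0}$, and its $\cH^0$ is $v_*M$. If $M$ is pure of weight $0$, so is $I(Y,M)$ \cite[5.3.2]{BBD}.

Throughout this section $T$ is smooth and geometrically connected of dimension $d$.

{\bf Lemma 3.1.} {\em Let $Y\subset T$ be closed. If $Q\in\pD^{\geq d}(T)$ and $A\in\pD^{\geq y}(Y)$, then $Q|_Y\otimes A\in\pD^{\geq y}(Y)$.}

{\bf Proof.} The complex $Q\boxtimes A$ lies in $\pD^{\geq d+y}(T\times Y)$. Since $T$ is smooth, the graph of $Y\to T$ is locally defined by $d$ equations. Apply (F1). \hfill$\Box$

\subsection{Where the rank drops}

In this subsection we work over $\bar k$. Let $V$ be lisse on a dense open subset $j:U\to T$, and put $b(t)=\dim(j_*V)_t$, where $j_*$ is not derived. Since $T$ is normal, the stalk $(j_*V)_t$ is the space of invariants of the local monodromy group at $t$, and the specialization maps are injective. Hence the sets $\{b\leq\beta\}$ are closed. On a subvariety where $b$ is constant, the specialization maps are bijective, also on the invariants in a lattice. So $j_*V$ is lisse on such a subvariety.

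{\bf Proposition 3.1.} {\em (a) Let $Y\subset T$ be closed and irreducible, and let $\beta$ be the general value of $b$ on $Y$. Then every component of $\Sigma=\{t\in Y:b(t)<\beta\}$ has codimension one in $Y$.

(b) Every $s\in T(\bar k)$ lies on a closed irreducible subvariety $Y$ of codimension at most ${\rm rank}\,V-b(s)$ such that $(j_*V)|_Y$ is lisse near $s$.}

{\bf Proof.} (a) Put $y=\dim Y$, and suppose that some component of $\Sigma$ has codimension at least two. Delete the other components from $T$. Then $\Sigma\neq\emptyset$ and $\dim\Sigma\leq y-2$. The sheaf $M=(j_*V)|_{Y\setminus\Sigma}$ is lisse of rank $\beta$. Restricting $M^\vee$ to a smooth dense open subset, form
$$A=I(Y,M^\vee),\qquad E=I(T,V)|_Y\otimes A.$$
Both factors of $E$ lie in $D^{\geq0}$, so $\cH^0(E)=(j_*V)|_Y\otimes\cH^0(A)$. On $Y\setminus\Sigma$ there is a natural map $M^\vee\to\cH^0(A)$. Thus the identity of $M$ gives a section $\sigma\in H^0(Y\setminus\Sigma,E)$.

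By Lemma 3.1, $E\in\pD^{\geq y}$. If $\iota$ is the inclusion of $\Sigma$, then $\iota^!E\in\pD^{\geq y}(\Sigma)\subset D^{\geq2}(\Sigma)$. Hence $H^1_\Sigma(Y,E)=0$, and $\sigma$ extends to $Y$.

At $t\in\Sigma$ the germ of $\sigma$ lies in $(j_*V)_t\otimes\cH^0(A)_t$, so it has tensor rank at most $b(t)<\beta$. The specialization map to the generic stalk is a tensor product of two linear maps, and so cannot increase tensor rank. But it sends this germ to the identity of $M$, which has rank $\beta$. This is a contradiction.

(b) Start with $Y=T$. As long as the general value of $b$ on $Y$ exceeds $b(s)$, replace $Y$ by a component of $\Sigma$ through $s$. By (a), each step lowers the dimension by exactly one, and it lowers the general value of $b$ by at least one. When the process stops, $b\leq b(s)$ on $Y$, while $b\geq b(s)$ near $s$. Thus $b$ is constant on $Y$ near $s$. \hfill$\Box$

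\subsection{Pure parts}

Part (a) of the next lemma is the usual weight decomposition; compare \cite{Bond}.

{\bf Lemma 3.2.} {\em Let $K\in D_{\leq0}$ be a complex on any variety over $k$.

(a) There is a morphism $K\to\widetilde K$ which is injective on every $P^i_t$, where $\widetilde K$ is an iterated extension of the weight $0$ constituents of $K$.

(b) If $K$ has a constituent of weight $0$ and degree $i$ with support $Y'$, then $P_t^{\,i-\dim Y'}(K)\neq0$ for general $t\in Y'$.}

{\bf Proof.} By the long exact sequence, a morphism in $D_{\leq0}$ whose fibre lies in $D_{\leq-1}$ is injective on every $P^i_t$.

(a) Write $K$ as an iterated extension of its constituents. By (F3), a triangle $L\to E\to L'$ splits if $L$ has weight $0$ and $L'$ has negative weight. By the octahedral axiom we may therefore interchange two such adjacent constituents. Repeating this gives a triangle $K'\to K\to\widetilde K$ with $K'\in D_{\leq-1}$ and $\widetilde K$ as stated.

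(b) Put $u=i-\dim Y'$, and let $S$ be the quotient of weight $i$ of $\pH^i(K)$. By (F4), the stalk $\cH^u(S[-i])_t$ has the stalk of the given constituent as a subquotient. So $P^u_t(S[-i])\neq0$ for general $t\in Y'$.

The fibre of ${}^p\tau^{\leq i}K\to S[-i]$ lies in $\pD^{\leq i}$, so its $\cH^{u+1}$ vanishes at a general point of $Y'$. There the morphism is surjective on $\cH^u$, and hence $P^u_t({}^p\tau^{\leq i}K)\neq0$. Finally, the fibre of ${}^p\tau^{\leq i}K\to K$ is $({}^p\tau^{>i}K)[-1]$, which lies in $D_{\leq-1}$ by (F2). Thus $P^u_t(K)\neq0$. \hfill$\Box$

\subsection{The rank bound}

{\bf Theorem 3.1.} {\em Let $K\in\pD^{\geq d}(T)\cap D_{\leq0}$ and $s\in T(k)$. Suppose that
\begin{itemize}
\item[(i)] $P^i_t(K)=0$ for all $i>0$ and all $t\in T(\bar k)$ other than $s$;
\item[(ii)] $P^a_s(K)\neq0$ for some $a\geq1$.
\end{itemize}
Let $j:U\to T$ be a dense open subset on which $\cH^0(K)$ is lisse, and let $V$ be its weight $0$ quotient on $U$. Then}
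$${\rm rank}\,V\ \geq\ d-a+\dim(j_*V)_s .$$

{\bf Proof.} {\em Step 1: a subvariety through $s$.} Take $K\to Q=\widetilde K$ as in Lemma 3.2(a). Then $Q$ is pure of weight $0$ and lies in $\pD^{\geq d}$. Shrink $U$ so that all constituents of $K$ are lisse on it, up to shift. This does not change $j_*V$.

On $U$ we have an injection $V\to\cH^0(Q)$. The rank of $\cH^0(Q)$ is at most the sum of the generic ranks of the constituents of $K$ of weight $0$ and degree $d$. This sum is the rank of $V$. Hence $V=\cH^0(Q)|_U$.

By (F4), $Q$ is geometrically a sum of shifted simple perverse sheaves of degrees $i\geq d$. A summand with support $Y'$ lies in $D^{\geq i-\dim Y'}$, so it contributes to $\cH^0(Q)$ only if $i=d$ and $Y'=T$. It follows that $\cH^0(Q)=j_*V$.

Choose $Y\ni s$ by Proposition 3.1(b), and put $y=\dim Y$. Then
$$y\geq d-{\rm rank}\,V+\dim(j_*V)_s .$$
It suffices to prove that $y\leq a$. Suppose that $y>a$. After extending $k$ and shrinking $T$ around $s$, we may assume that $Y$ is defined over $k$ and that $M=\cH^0(Q)|_Y$ is lisse.

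{\em Step 2: a nonzero morphism.} Using the ordinary truncations, define on $Y$
$$A=I(Y,\Ql),\qquad R=\tau^{\geq1}(Q|_Y),\qquad E=R\otimes A,\qquad G=\tau^{\leq a}(K|_Y).$$
All four complexes lie in $D_{\leq0}$. With the natural map $\Ql\to A$ and Lemma 3.2(a), we obtain a morphism over $k$,
$$\theta:\ G\longrightarrow K|_Y\longrightarrow Q|_Y\longrightarrow R\longrightarrow E\longrightarrow\widetilde E .$$
Each arrow is injective on $P^a_s$. The first and third are isomorphisms on $\cH^a$, since $a\geq1$. The second and fifth are injective by Lemma 3.2(a). The fourth is injective by the K\"unneth formula, since $\Ql\to\cH^0(A)_s$ is injective. By (ii), $\theta$ is nonzero over $\bar k$.

{\em Step 3: the constituents of $E$ have degree $\geq y$, and those of degree $y$ have support smaller than $Y$.} Consider the triangle
$$M\otimes A\longrightarrow Q|_Y\otimes A\longrightarrow E .$$
The middle term lies in $\pD^{\geq y}$ by Lemma 3.1. Since $M$ is lisse on all of $Y$, the first term is $I(Y,M)$. Hence $E\in\pD^{\geq y-1}$, and $\pH^{y-1}(E)$ is a subobject of $I(Y,M)[y]$.

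On the other hand $E\in D^{\geq1}$. Therefore $\pH^{y-1}(E)$ and $\pH^y(E)$ vanish on a smooth dense open subset of $Y$ on which $E$ has lisse cohomology. An intermediate extension has no nonzero subobject with smaller support, so $\pH^{y-1}(E)=0$. This proves the claim.

{\em Step 4: the weight $0$ constituents of $G$ have degree $\leq y$, and those of degree $y$ have support $Y$.} Consider one of degree $i$ with support $Y'$, and apply Lemma 3.2(b). If $Y'=\{s\}$, then $P^i_s(G)\neq0$, so $i\leq a<y$. Otherwise $P_t^{\,i-\dim Y'}(K)\neq0$ for some $t\neq s$. Then (i) gives $i\leq\dim Y'\leq y$, and the claim follows.

{\em Step 5: conclusion.} Let $L$ be a constituent of $G$, and let $L'$ be a weight $0$ constituent of $E$. Suppose first that $L$ has weight $0$. By Steps 3 and 4, either $L$ has smaller degree than $L'$, or both have degree $y$, with $L$ supported on all of $Y$ and $L'$ on a smaller set. In both cases $\Hom_{\bar k}(L,L')=0$. If $L$ has negative weight, then $\Hom_{\bar k}(L,L')$ has weights $\geq1$ by (F3).

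By the long exact sequences, $\Hom_{\bar k}(G,\widetilde E)$ has weights $\geq1$. But $\theta$ is a nonzero element fixed by Frobenius. This contradiction shows that $y\leq a$. \hfill$\Box$

\section{Asymptotic bound}

We return to an algebraic family, with the notation of Section 2.

{\bf Theorem 4.1.} {\em Suppose that $P^i(s,t)=0$ for all $i>h$ and all distinct $s,t\in T(\bar k)$. Then $B\geq c\,(d-m)$.}

{\bf Proof.} We may extend $k$ freely, and we may assume that $T$ is smooth and affine. We first pass to smooth affine pieces of $X$ and $Z$.

Let $Z_\alpha$ be the geometric components of $Z$ of dimension $d+z$. Choose a smooth affine dense open subset $X_\alpha$ of the closure of the image of $Z_\alpha$ in $X$. Choose a smooth affine dense open subset $Z^\circ_\alpha\subset Z_\alpha$ which maps into $X_\alpha$ and meets no other component of $Z$. The complement of $\bigcup Z^\circ_\alpha$ in $Z$ has dimension less than $d+z$. Fix a general $s\in T$. Then the fibre of this complement over $s$ has dimension less than $z$, the sheaf $\cL_s$ is multiplicity-free, and $\{s\}\times T$ meets $\Omega$.

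In each $z$-dimensional geometric component of $Z_s$, choose a smooth affine dense open subset $O$ which meets no other component and lies in some $Z^\circ_{\alpha,s}$. After extending $k$, the sheaf $\cL_s|_O$ is a direct sum of geometrically irreducible sheaves $\cN$, pure of weight $0$ and pairwise geometrically non-isomorphic. By Schur's lemma there are exactly $\dim H^{2z}(s,s)=c$ pairs $(O,\cN)$.

For each pair put $W=Z^\circ_\alpha\times_{X_\alpha}O$, with projection $\pi:W\to T$, and
$$K=R\pi_!\big((\cL\boxtimes\cN^\vee)|_W\big)[h](h/2).$$
The half twist uses a fixed square root of $q$. By Deligne's theorem $K\in D_{\leq0}$.

The variety $Z^\circ_\alpha\times O$ is smooth and affine of dimension $d+2z$. In it, $W$ is the inverse image of the diagonal of the smooth variety $X_\alpha$. So $W$ is closed and locally defined by $\dim X_\alpha\leq m$ equations. By (F1) the sheaf on $W$ lies in $\pD^{\geq d+h}$. Since $\pi$ is affine, $K\in\pD^{\geq d}$.

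The fibre $W_t=Z^\circ_{\alpha,t}\cap O$ is open in $Z_t\cap Z_s$, and the fibres belonging to different sets $O$ are disjoint. For a sheaf of weight $0$, extension by zero from an open subset is injective on the weight $i$ part of $H^i_c$, because $H^{i-1}_c$ of the complement has weights $\leq i-1$. Hence for all $i$ and $t$ there is an injection
\begin{equation}\label{inj}
\bigoplus_{(O,\cN)}P^i_t(K)\ \hookrightarrow\ P^{i+h}(s,t).
\end{equation}
So every $K$ satisfies condition (i) of Theorem 3.1. Moreover $W_s=O$, and $H_c^{2z}(O,\cL_s\otimes\cN^\vee)$ is nonzero and pure of weight $2z=h+m$. Thus condition (ii) holds with $a=m$.

Theorem 3.1 now gives $\dim P^0_t(K)\geq d-m$ for general $t$. Sum over the $c$ pairs and use (\ref{inj}) with $i=0$. \hfill$\Box$

{\bf Theorem 4.2.} {\em (a) Every algebraic family satisfies $\gamma^*\geq d-m=m(r-1)$.

(b) If the family satisfies {\rm (V)}, or if $m=1$, then $\gamma\geq m(r-1)$.

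(c) Suppose that the family satisfies {\rm (V)}, and let $0<\varepsilon<1$. There is a $\delta>0$ such that, for infinitely many $e$, at least $\delta N_e^2$ pairs of distinct nonzero columns of $\Phi_e$ satisfy
$$\frac{|\langle\phi_t,\phi_s\rangle|}{\|\phi_t\|\,\|\phi_s\|}\geq\frac{m(r-1)-\varepsilon}{\sqrt{n_e}}.$$
In particular, under {\rm (V)} the bound in (b) survives the deletion of any $o(N_e)$ columns.}

{\bf Proof.} (a) Suppose that $P^i(s,t)\neq0$ for some $i>h$ and $s\neq t$. Along the sequence of Lemma 2.1, $\mu_e^*\sqrt{n_e}$ is at least a positive constant times $q^{e(i-h)/2}$. So $\gamma^*=\infty$. Otherwise Theorem 4.1 applies. A pair $(s,t)\in\Omega$ has at least $B$ eigenvalues of absolute value $q^{eh/2}$. By Lemma 2.1, $\gamma^*\geq B/c\geq d-m$.

(b) Assume (V), and take $(s,t)\in\Omega$. All eigenvalues in (\ref{trace}) have weight less than $h$, except those on $P^h(s,t)$. Along the sequence of Lemma 2.1 we may therefore arrange that
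$$|\langle\phi_t,\phi_s\rangle|=(B+o(1))q^{eh/2}.$$
Hence $\gamma\geq B/c\geq d-m$.

If $m=1$, then $z=h=1$. If (V) fails, then $H^2(s,t)\neq0$ for some $s\neq t$. This group is pure of weight $2$, and all other groups have smaller weights. So Lemma 2.1 gives $\gamma=\infty$.

(c) On $\Omega(k_e)$ put $\tau=q^{-eh/2}\tr(\Fr_e\mid\cP)$. Uniformly on $\Omega(k_e)$ we have
$$|\tau|\leq B,\qquad|\langle\phi_t,\phi_s\rangle|=(|\tau|+o(1))q^{eh/2},\qquad\|\phi_s\|\,\|\phi_t\|\leq(c+o(1))q^{ez}.$$
Fix $u\geq1$, and decompose $\cP^{\otimes u}$ under the geometric monodromy group into irreducibles $\rho$ with multiplicities $m_\rho$. Apply the trace formula to $\mathcal End(\cP^{\otimes u})$, and include its cohomology in the list of Lemma 2.1. Along the resulting sequence, the mean of $|\tau|^{2u}$ tends to $\sum m_\rho^2$.

The operators $g^{\otimes u}$, for $g$ in the monodromy group, span a space of dimension $\sum(\dim\rho)^2$. They are symmetric tensors, so this dimension is at most $\binom{u+B^2-1}{u}$. Since $\sum m_\rho\dim\rho=B^u$, the Cauchy--Schwarz inequality gives
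$$\sum m_\rho^2\ \geq\ B^{2u}\Big/\binom{u+B^2-1}{u}.$$
For large $u$ this exceeds $(B-\varepsilon/2)^{2u}$. As $|\tau|\leq B$, a proportion of $\Omega(k_e)$ bounded away from zero has $|\tau|>B-\varepsilon/2$. Finally $|\Omega(k_e)|\sim N_e^2$ and $B\geq c(d-m)$, and (c) follows. \hfill$\Box$

For binary matrices no cohomological hypothesis is needed. The varieties $Z_t$ may have any number of components.

{\bf Theorem 4.3.} {\em For a binary algebraic family, $\gamma=\infty$ unless $m=2z$ and $Z_s\cap Z_t$ is finite for all $s\neq t$. In every case
$$\gamma\geq m(r-1)+1\qquad\mbox{and}\qquad\gamma\geq2r-1 .$$}

{\bf Proof.} Assume that $\gamma<\infty$. Let $s\neq t$, and suppose that $Z_s\cap Z_t$ is nonempty of dimension $w$. Along a sequence from Lemma 2.1 it has at least $(1-o(1))q^{ew}$ points. Hence $w-z+m/2\leq0$, that is, $2w\leq h$. Thus (V) holds.

We use the notation of the proof of Theorem 4.1. For general $t$ we have $\dim P^0_t(K)\geq d-m>0$, so $W_t$ is nonempty. Every component of $W$ has dimension at least $d+h$. Therefore
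$$\max(h,0)\leq\dim W_t\leq h/2,$$
which forces $h=0$. This proves the first assertion.

Now $\pi$ is finite and surjective over a dense open subset of $T$. There the sheaf $V$ of Theorem 3.1 is $\pi_*\Ql$, which has the nonzero global section $1$. So $(j_*V)_s\neq0$, and Theorem 3.1 gives ${\rm rank}\,V\geq d-m+1$. By (\ref{inj}), $B\geq c(d-m+1)$. As in Theorem 4.2(b), $\gamma\geq B/c\geq m(r-1)+1$. Since $m=2z\geq2$, this is at least $2r-1$. \hfill$\Box$

\section{Examples}

The matrices in this section are known or are simple variants of known ones. We write $\psi$ for a nontrivial additive character of $k$, composed with the trace.

{\bf 5.1. Polynomial phases.} Let $2\leq d<{\rm char}\,k$ and $X={\bf A}^1$. Take the columns $\psi(t_1x+\cdots+t_dx^d)$ with $t\in{\bf A}^d$. For $s\neq t$ the only cohomology is $H^1(s,t)$, which has dimension at most $d-1$. Here $r=d$, and Theorem 4.2 gives $\gamma=\gamma^*=r-1$.

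{\bf 5.2. DeVore's matrices.} Let $d\geq3$ and $X={\bf A}^2$, and let $Z_f$ be the graph of a polynomial $f$ of degree less than $d$. Two graphs meet in at most $d-1$ points. Here $r=d/2$, and Theorem 4.3 gives $\gamma=d-1=2r-1$.

{\bf Corollary 5.1.} {\em (a) Let $r\geq2$ be an integer. The minimum of $\gamma^*$ over all algebraic families with $d/m=r$, in all characteristics, is $r-1$. The minimum of $\gamma$ over those satisfying {\rm (V)} is also $r-1$. Both minima are attained only with $m=1$.

(b) Let $2r\geq3$ be an integer. The minimum of $\gamma$ over all binary algebraic families with $d/m=r$ is $2r-1$. It is attained only with $m=2$ and $z=1$.}

{\bf Proof.} Combine Theorems 4.2 and 4.3 with Examples 5.1 and 5.2. \hfill$\Box$

{\bf 5.3. Modulated graphs.} Let $d\geq3$ and $X={\bf A}^2$. For a polynomial $f$ of degree at most $d-2$ and $a\in{\bf A}^1$, take the function $\psi(ax)$ on the graph of $f$. Different graphs meet in at most $d-2$ points. For equal graphs and different $a$, all cohomology vanishes. Thus (V) holds and $\gamma=\gamma^*=d-2$. So the bound $d-m$ is also sharp for $m=2$ and every $d$.

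{\bf 5.4. Chirps.} Let $q$ be odd and $X={\bf A}^m$, and take the columns $\psi(a\sum x_i^2+\sum b_ix_i)$. Here $d=m+1$. By the K\"unneth formula, (V) holds and $\gamma=\gamma^*=1=d-m$. So equality occurs in every dimension.

{\bf 5.5. Chen's constructions.} Fix the variety and the divisor in Construction B or C of \cite{Chen}, with $d>m$. This gives a binary algebraic family, so by Theorem 4.3 it cannot improve on DeVore's constant $2r-1$. Construction C on a variety of dimension $z$ has $m=z+1$, so $\gamma=\infty$ as soon as $z\geq2$. The numerical comparisons in \cite{Chen} let the degrees grow with $q$, and they lie outside our setting.

{\bf 5.6. Restriction of scalars.} Take Example 5.1 over $k_m$, and regard it over $k$ as a family with $X={\bf A}^m$. For $e$ prime to $m$, the matrix $\Phi_e$ is the Weil matrix over $k_{me}$, and so $\mu_e\sqrt{n_e}\leq r-1$. Thus a curve can be disguised as an $m$-fold over a subsequence of the fields. The upper limits in Theorem 4.2 therefore cannot be replaced by lower limits.

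\section{$\pm1$-Randomized DeVore matrices}

Random signs need not come from a fixed sheaf. Theorem 4.1 of \cite{Chen} asserts that they reduce the expected coherence of the $q^2\times q^d$ DeVore matrix to $O(\sqrt d/q)$, which would match the general lower bound. The computation given there concerns a single pair of columns. It does not extend to the maximum over all pairs, as the following elementary observation shows.

{\bf Proposition 6.1.} {\em Let $q>2^{d-1}$. For every choice of signs on the nonzero entries, the $q^2\times q^d$ DeVore matrix has coherence exactly $(d-1)/q$.}

{\bf Proof.} The upper bound does not depend on the signs. Fix $d-1$ elements of ${\bf F}_q$. Exactly $q$ polynomials of degree less than $d$ vanish at all of them. Two of the corresponding columns carry the same signs in these $d-1$ common positions, and their graphs meet nowhere else. Their inner product is $d-1$, and their squared norms are $q$. \hfill$\Box$

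\section{Summary}

For an algebraic family with rows on an $m$-dimensional variety and about $n^r$ columns, the termwise use of the trace formula cannot certify a coherence constant below $m(r-1)$ over all extension fields. The same bound holds for the true coherence under (V), for $m=1$, and for binary families. Within these classes, Weil's and DeVore's constants are optimal in the sense of Corollary 5.1.

The gap between $\sqrt r$ and $r$ for arbitrary matrices remains open. A construction that improves on $r-1$ must leave the setting of Definition 2.1, or use only special extension fields, or exploit cancellation between different cohomology groups.

\end{document}
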